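# Entropy of Compact Operators under Partial Information and the Cost of Sampling in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic term, the entropy of a compact operator between Hilbert spaces when the encoder sees only finitely many linear measurements, whose radius of information is below the target accuracy. We then prove that deterministic encoders using point samples, even adaptive ones, cannot attain the leading constant in the metric entropy of the unit ball of $W^{k,2}_0(\Omega)$ at any fixed oversampling ratio. Here $\Omega\subset\mathbb R^d$ is bounded and open, and $k>d/2$. We find the order of the loss and, for non-adaptive samples and boundaries of measure zero, its exact constant as the oversampling ratio tends to infinity.

## 1 Introduction

Since Kolmogorov and Tikhomirov [10], metric entropy has been the standard measure of the number of bits needed to store a function to accuracy $\varepsilon$. For most classes only its order of growth is known. Hilbertian classes are an exception. Donoho [7] found the leading constant for Sobolev balls on an interval. Allard and Bölcskei [1] derived two-term expansions from eigenvalue asymptotics, obtained volume and perimeter terms for Sobolev spaces, and computed the entropy rate of the Landau-Pollak-Slepian operator.

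The codes behind these results act on the coefficients of a function in an eigenbasis. It is natural to ask whether the results can be strengthened so that the encoder needs only samples, in a number comparable to the effective dimension $M$, the number of singular values above $\varepsilon$. Earlier work suggests that they can. For Sobolev spaces, samples are as powerful as arbitrary linear measurements up to a constant factor [6], and $n$ samples combined with $n$ bits give the optimal order of error [5]. On an interval, equidistant samples can even be exactly optimal measurements [12].

We show that this strengthening is impossible. Let $H(\varepsilon)$ be the metric entropy in $L^2$ of the unit ball of $W_0^{k,2}(\Omega)$, with $\Omega$ bounded and open and $k>d/2$. It is of order $M$. We prove that every deterministic encoder using $n\ge M$ samples, chosen adaptively or not, has code length at least
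$$H(\varepsilon)+c\,M(M/n)^{2k/d}-O(\ln M).$$
Apart from the value of $c$, this is sharp once $n/M$ exceeds a constant. The volume term is therefore attained if and only if $n/M\to\infty$. For $d\ge2$, the precision of the perimeter term is attained if and only if $n/M^{1+1/(2k)}\to\infty$. For non-adaptive samples and $|\partial\Omega|=0$, we identify the best $c$ in the limit $n/M\to\infty$. It is an explicit multiple of the constant of optimal cubature, and it has a closed form when $d=1$.

The exact constant comes from a general formula, which extends the relation between entropy and eigenvalues in [1] to encoders with partial linear information.

### 1.1 Notation and terminology

All Hilbert spaces are real and separable, and $\mathcal B$ denotes the closed unit ball. Entropies are measured with natural logarithms, and $\ln_+=\max\{\ln,0\}$. We write $\#X$ for cardinality, $|\Omega|$ for Lebesgue measure, and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. The identity operator is written $1$. The letters $c,C$ denote positive constants whose values may change. They are absolute in Section 2 and Lemma 7, and may depend on $k,d,\Omega$ elsewhere.

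## 2 Entropy of compact operators under partial information

Let $T\colon\mathcal H\to\mathcal G$ be a compact operator between Hilbert spaces, with singular values $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal vectors $\psi_j$ such that $TT^*\psi_j=\lambda_j^2\psi_j$. Its entropy $H(\varepsilon;T)$ is the logarithm of the least number of closed $\varepsilon$-balls that cover $T(\mathcal B)$. We put
$$M=M(\varepsilon)=\#\{j\mid\lambda_j>\varepsilon\},\qquad I(\varepsilon;T)=\sum_j\ln_+(\lambda_j/\varepsilon).$$

**Definition 1.** Let $L\colon\mathcal H\to\mathbb R^n$, $n\geq 1$, be bounded and linear. An *$\varepsilon$-code based on $L$* is a map $\Phi\colon\mathbb R^n\to\mathcal G$ with finite range such that $\|Tu-\Phi(Lu)\|\le\varepsilon$ for all $u\in\mathcal B$. We write $H(\varepsilon;T,L)$ for the logarithm of the least cardinality of this range, with value $\infty$ if there is no such code.

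Let $Q$ be the orthogonal projection onto $\ker L$, and put $P=1-Q$ and $R=TQT^*$. The *radius of information* $r(L)=\|TQ\|$ is the least worst-case error achievable from $Lu$ with unlimited code length [13, Chapter 4].

A volume argument gives $H(\varepsilon;T)\ge I(\varepsilon;T)$. Under regularity assumptions this is asymptotically tight [2, 8], with remainder $O\big((M\ln M\ln\varepsilon^{-1})^{1/2}\big)$ by [3]. For partial information, the closest earlier work we know concerns random signals. Kipnis, Goldsmith, and Eldar [9] computed the mean-square distortion-rate function of a uniformly sampled Wiener process, and found an excess distortion that decays quadratically in the sampling rate. In that setting the distortion is the sum of an estimation error and a coding error. This decomposition is unavailable in the worst case, because the unobserved part of $u$ can align itself with the coding error. The following theorem accounts for this alignment.

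**Theorem 2.** *Assume that $\kappa:=r(L)/\varepsilon<1$, and let $\widetilde T=(1-\varepsilon^{-2}R)^{-1/2}\,TP$. Then*
$$\big|H(\varepsilon;T,L)-I(\varepsilon;\widetilde T)\big|\le C\ln\frac{n(2+\|T\|/\varepsilon)}{1-\kappa^2}.\tag{1}$$

The upper bound uses a factorization familiar from Parrott's completion theorem [14]. The lower bound combines the multiplier argument behind the S-lemma [15] with a convexity property of determinants.

*Proof.* By scaling, we may take $\varepsilon=1$, so that $\|R\|=\kappa^2$. Put $Z=(1-R)^{1/2}$.

*Upper bound.* Since $Z^2+TQT^*=1$, the operator $(z,w)\mapsto Zz+Tw$ on $\mathcal G\oplus\ker L$ is a contraction. For $u\in\mathcal B$, $v=Pu$, and $y\in\mathcal G$, this gives
$$\|Tu-Zy\|^2\le\|\widetilde Tv-y\|^2+\|Qu\|^2\le\|\widetilde Tv-y\|^2+1-\|v\|^2.\tag{2}$$
Note that $Lu$ determines $v$. Let $b=n/(n+1)$, and let $Y$ be the set of centers of a smallest $b$-covering of $\widetilde T(\mathcal B)$. Put $\eta=(1-\kappa)/(1+\|T\|)$.

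If $\|v\|\le\eta$, then $\|Tu\|\le\|T\|\eta+\kappa\le1$, and we output $0$. Otherwise $b^{i+1}<\|v\|\le b^i$ for an integer $0\le i\le(n+1)\ln\eta^{-1}$. Some $y\in b^iY$ then satisfies $\|\widetilde Tv-y\|\le b^{i+1}<\|v\|$, and by (2) we may output $Zy$.

This code has at most $(2+(n+1)\ln\eta^{-1})\,\#Y$ words. The operator $\widetilde T$ has rank at most $n$ and norm at most $\|T\|(1-\kappa^2)^{-1/2}$. In particular $I(b;\widetilde T)\le I(1;\widetilde T)+1$. Bounding $\#Y$ by Lemma 7 in the Appendix proves the upper bound.

*Lower bound.* Let $V\subseteq(\ker L)^\perp$ be spanned by the right singular vectors of $\widetilde T$ with singular values above $1$. We may assume that $m=\dim V\ge1$, and we have $m\le n$. For $0<s<\kappa^{-2}$, put
$$q_s(z)=\langle(1-sR)^{-1}z,z\rangle,$$
and define the positive definite operator $G_s$ on $V$ by $\langle G_sv,v\rangle=q_s(Tv)$. Then $\det G_1=e^{2I(1;\widetilde T)}$.

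The operator $G_s$ is a power series in $s$ with positive semidefinite coefficients. By the Cauchy–Binet formula, $\det G_s$ is a power series with non-negative coefficients. Hence $\ln\det G_s$ is convex in $\ln s$. Since $0\le G_1'\le\frac{\kappa^2}{1-\kappa^2}G_1$, there is a $\rho\in[0,\kappa^2]$ with
$$\operatorname{tr}(G_1^{-1}G_1')=\frac{m\rho}{1-\rho}.$$
On $(\rho,\kappa^{-2})$, the function $\ln\det G_s-m\ln(1-\rho/s)$ is convex in $\ln s$ and stationary at $s=1$. It is therefore minimal there. Consequently, for all such $s$ and all $y\in\mathcal G$,
$$\operatorname{vol}\{v\in V\mid q_s(Tv-y)\le1-\rho/s\}\le\frac{\omega_m(1-\rho/s)^{m/2}}{(\det G_s)^{1/2}}\le\nu:=\omega_m(1-\rho)^{m/2}e^{-I(1;\widetilde T)}.\tag{3}$$

Now consider
$$\mathcal K=\{z\in\mathcal G\mid\|z+Tw\|\le1\text{ for all }w\in\ker L\text{ with }\|w\|^2\le\rho\}.$$
Every code satisfies $Tv-\Phi(Lv)\in\mathcal K$ whenever $v\in V$ and $\|v\|^2\le1-\rho$. These $v$ fill a volume $\nu e^{I(1;\widetilde T)}$. It thus suffices to prove, for every $y$, that
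$$\operatorname{vol}\{v\in V\mid Tv-y\in\mathcal K\}\le\sqrt e\,\Big(2+4m\ln\frac1{1-\kappa^2}\Big)\nu.\tag{4}$$
If $\rho=0$, then $G_s$ does not depend on $s$ and $\mathcal K$ is the unit ball, so the left side is at most $\nu$.

Let $\rho>0$, and take $z\in\mathcal K$ not orthogonal to the top eigenspace of $R$. Such points are dense in $\mathcal K$, which is convex and contains a ball about $0$. Put $\zeta_s=(1-sR)^{-1}z$ and $w_s=sQT^*\zeta_s$. Then
$$z+Tw_s=\zeta_s,\qquad\|\zeta_s\|^2=q_s(z)+\|w_s\|^2/s.\tag{5}$$
As $s$ runs through $(0,\kappa^{-2})$, the quantity $\|w_s\|^2=s^2\langle R\zeta_s,\zeta_s\rangle$ increases from $0$ to $\infty$. Choose $s$ so that it equals $\rho$. Then (5) gives $q_s(z)\le t:=1-\rho/s$, and $0<t<1$.

Let $t_i=(1-\kappa^2)^2(1+1/m)^i$ for $i\ge0$. If $t<t_0$, then
$$q_1(z)\le\frac{\|z\|^2}{1-\kappa^2}\le1-\kappa^2\le1-\rho.$$
Otherwise $t_i\le t<t_{i+1}$ for some $i\le4m\ln\frac1{1-\kappa^2}$. With $s_i=\rho/(1-t_i)\in(\rho,s]$, monotonicity of $q_s$ in $s$ yields
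$$q_{s_i}(z)\le(1+1/m)(1-\rho/s_i).$$
The finitely many closed sets described by these inequalities cover a dense subset of $\mathcal K$, and hence all of $\mathcal K$. By (3), each contributes at most $(1+1/m)^{m/2}\nu\le\sqrt e\,\nu$ to the volume in (4). This completes the proof. ∎

The singular values of $\widetilde T$ are rarely explicit. The next result compares $I(\varepsilon;\widetilde T)$ with $I(\varepsilon;T)$ through simpler quantities. For $\psi\in\mathcal G$, let
$$e(\psi;L)=\sup\{\langle Tw,\psi\rangle\mid w\in\ker L,\ \|w\|\le1\}=\langle R\psi,\psi\rangle^{1/2}.$$
This is the least worst-case error in computing the single number $\langle Tu,\psi\rangle$ from $Lu$.

**Corollary 3.** *Under the assumption of Theorem 2, put*
$$D=D(\varepsilon;L)=\frac1{2\varepsilon^2}\sum_{j\le M}\Big(1-\frac{\varepsilon^2}{\lambda_j^2}\Big)e(\psi_j;L)^2,$$
*and let $\mathcal R$ be the right side of (1). Then $D\le\kappa^2M/2$ and*
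$$D-\mathcal R\le H(\varepsilon;T,L)-I(\varepsilon;T)\le\frac D{1-\kappa^2}+\mathcal R.\tag{6}$$

*Proof.* The first claim follows from $e(\psi_j;L)\le r(L)$. Take $\varepsilon=1$ and $Z$ as before. Let $U=\operatorname{span}\{\psi_j\}_{j\le M}$, let $\Lambda=\operatorname{diag}(\lambda_j)$ on $U$, and let $R_U$ be the compression of $R$ to $U$. Then $2D=\operatorname{tr}((1-\Lambda^{-2})R_U)$ and
$$\widetilde T\widetilde T^*=Z^{-1}(TT^*-R)Z^{-1}=1+Z^{-1}(TT^*-1)Z^{-1}.$$
Compressing this operator to $ZU$ shows that
$$e^{2I(1;\widetilde T)}\ge\frac{\det(\Lambda^2-R_U)}{\det(1-R_U)}=e^{2I(1;T)}\frac{\det(1-R')}{\det(1-R_U)},\qquad R'=R_U^{1/2}\Lambda^{-2}R_U^{1/2}\le R_U.$$
The ordered eigenvalues of $R'$ and $R_U$ satisfy $0\le x_j'\le x_j<1$, so $\ln\frac{1-x_j'}{1-x_j}\ge x_j-x_j'$. Summing gives $I(1;\widetilde T)-I(1;T)\ge D$.

Conversely, $TT^*-1\le S^2$, where $S=(\Lambda^2-1)^{1/2}$ on $U$ and $S=0$ on $U^\perp$. Also, $Z^{-2}\le1+R/(1-\kappa^2)$. Therefore
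$$e^{2I(1;\widetilde T)}\le\det(1+SZ^{-2}S)\le\det\Big(\Lambda^2+\frac{SR_US}{1-\kappa^2}\Big)\le e^{2I(1;T)}\exp\frac{2D}{1-\kappa^2}.$$
Theorem 2 now gives (6). ∎

If $L$ records the first $M(\varepsilon/2)$ coordinates in the basis of right singular vectors, then $\kappa\le1/2$ and $D=0$. Hence
$$0\le H(\varepsilon;T)-I(\varepsilon;T)\le C\ln\big(2+M(\varepsilon/2)+\|T\|/\varepsilon\big).\tag{7}$$

## 3 Applications

We first treat equidistant samples on the line, where band-limited and Sobolev classes already behave differently. We then prove the lower bound for arbitrary sampling strategies on general domains.

### 3.1 Equidistant samples

Let $T$ restrict real $L^2(\mathbb R)$-functions with spectrum in $[-\sigma,\sigma]$ to the interval $[-\tau,\tau]$, so that $TT^*$ is the Landau-Pollak-Slepian operator. Fix $\varepsilon\in(0,1)$ and a step $h<\pi/\sigma$. Let $L$ record the samples $f(jh)$ with $|jh|\le\tau+\sqrt\tau$.

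We have $h\sum_jf(jh)^2=\|f\|_2^2$ and $f=\sum_jf(jh)\chi(\cdot-jh)$ for a fixed Schwartz function $\chi$. Hence $r(L)$ decays faster than any power of $\tau$. Since $M=O(\tau)$, Corollary 3 gives
$$H(\varepsilon;T,L)=H(\varepsilon;T)+O(\ln\tau).$$
The entropy rate is thus attained from samples at any rate above the Nyquist rate.

Now let $T$ embed $W_0^{1,2}(0,1)$, normed by $\|f'\|_2$, into $L^2(0,1)$. Let $L_n$ record the values at $h,2h,\dots,nh$, where $h=1/(n+1)$. Then $\lambda_j=1/(\pi j)$ and $r(L_n)=h/\pi=\lambda_{n+1}$, so no $n$ linear measurements have a smaller radius of information (cf. [12]). Nevertheless, these samples cost bits.

**Proposition 4.** *Fix $\theta\in(0,\pi)$ and let $\varepsilon=h/\theta$, so that $n/M\to\pi/\theta$. Then*
$$\lim_{n\to\infty}\frac{H(\varepsilon;T,L_n)}{H(\varepsilon;T)}=\frac1{2\theta}\int_0^\theta\ln\Big(1+\frac\theta{\sin\theta}\,\frac{\cos\xi-\cos\theta}{1-\cos\xi}\Big)\,d\xi.$$

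The limit is about $1.08$ for twofold oversampling, and it tends to infinity as $\theta\to\pi$.

*Proof.* The space $(\ker L_n)^\perp$ consists of the piecewise linear functions $v$ with nodal values $v_i=v(ih)$, where $v_0=v_{n+1}=0$. By the first inequality in (2), and by (5) with $s=1$,
$$\varepsilon^{-2}\|\widetilde Tv\|_2^2-\|v'\|_2^2=\max_{L_nf=L_nv}\int_0^1\big(\varepsilon^{-2}f^2-(f')^2\big).$$
The maximizer solves $\varepsilon^2f''+f=0$ between the nodes. Integration by parts shows that the maximum is
$$\frac1{\varepsilon\sin\theta}\sum_{i=0}^n\big(2v_iv_{i+1}-(v_i^2+v_{i+1}^2)\cos\theta\big).$$
This form and $\|v'\|_2^2=h^{-1}\sum_i(v_{i+1}-v_i)^2$ are both diagonalized by the vectors $(\sin i\xi_j)_i$, where $\xi_j=j\pi h$. The squared singular values of $\widetilde T/\varepsilon$ are therefore
$$1+\frac\theta{\sin\theta}\,\frac{\cos\xi_j-\cos\theta}{1-\cos\xi_j},\qquad1\le j\le n.$$
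Apply Theorem 2 with $\kappa=\theta/\pi$, and pass to the limit in the resulting Riemann sum, whose integrand is monotone. Finally, (7) gives $H(\varepsilon;T)\sim\theta/(\pi h)$. ∎

### 3.2 Arbitrary samples in Sobolev spaces

Let $\Omega\subset\mathbb R^d$ be non-empty, bounded, and open, and let $k>d/2$ be an integer. As in [1], equip $W=W_0^{k,2}(\Omega)$ with the norm given by
$$\|f\|_W^2=\|f\|_2^2+|f|_k^2,\qquad|f|_k^2=\sum_{|\alpha|=k}\|\partial^\alpha f\|_2^2.$$
Extended by zero, the elements of $W$ are continuous on $\mathbb R^d$. Let $T\colon W\to L^2(\Omega)$ be the embedding, and write $H(\varepsilon)=H(\varepsilon;T)$. Put
$$p(\xi)=\sum_{|\alpha|=k}\xi^{2\alpha},\qquad\gamma=(2\pi)^{-d}\,|\{p\le1\}|.$$
Lemma 8, the identity $I(\varepsilon;T)=\int_\varepsilon^\infty M(u)\,du/u$, and (7) give
$$M\sim\gamma|\Omega|\varepsilon^{-d/k},\qquad H(\varepsilon)=I(\varepsilon;T)+O(\ln M)\sim\frac kd\,M.\tag{8}$$
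The constants in [1, Theorem 5] are computed from the operator $1+(-\Delta)^k$, whose principal symbol differs from $p$ when $k,d\ge2$. We compare directly with $H(\varepsilon)$ and do not use those constants.

For a finite set $X\subset\Omega$, let $L_Xf=f|_X$ and $W_X=\ker L_X$, and abbreviate $e(\phi;X)=e(\phi;L_X)$. Define
$$H_n(\varepsilon)=\inf_{\#X\le n}H(\varepsilon;T,L_X).$$
Define $H_n^{\rm ad}(\varepsilon)$ in the same way, but allow each of the $n$ points to be any function of the values already observed. Then $H\le H_n^{\rm ad}\le H_n$.

The error of the best cubature rule with nodes $X$, and its infimum over the nodes, are
$$E(X)=\sup\Big\{\int g\ \Big|\ g\in W_X,\ |g|_k\le1\Big\},\qquad E_n=\inf_{\#X\le n}E(X).$$
If $|\partial\Omega|=0$, then Lemma 10 gives $E_n^2\sim\mu_{k,d}|\Omega|^{1+2k/d}n^{-2k/d}$, with $\mu_{k,d}>0$ independent of $\Omega$.

**Theorem 5.** *Let $\Omega\subset\mathbb R^d$ be non-empty, bounded, and open, and let $k>d/2$. For all sufficiently small $\varepsilon$, the following hold.*

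*(i) For every $n\ge1$,*
$$H_n^{\rm ad}(\varepsilon)\ge H(\varepsilon)+cM\min\{1,(M/n)^{2k/d}\}-C\ln M.$$

*(ii) For every $n\ge CM$,*
$$H_n(\varepsilon)\le H(\varepsilon)+CM(M/n)^{2k/d}+C\ln M.$$

*(iii) If also $|\partial\Omega|=0$, then, as $\varepsilon\to0$ and $n/M\to\infty$,*
$$H_n(\varepsilon)=H(\varepsilon)+(K_{k,d}+o(1))\,M\Big(\frac Mn\Big)^{2k/d}+O(\ln M),\qquad K_{k,d}=\frac{k\,\mu_{k,d}}{(2k+d)\,\gamma^{2k/d}}.$$
*In dimension one, $K_{k,1}=\dfrac{2k\,\zeta(2k)}{(2k+1)\,4^k}$.*

For example, $K_{1,1}=\pi^2/36$. Parts (i) and (ii), together with (8), determine how many samples each level of precision in [1] requires.

**Corollary 6.** *In the setting of Theorem 5, let $n=n(\varepsilon)$, and let $H^*$ be either $H_n$ or $H_n^{\rm ad}$. As $\varepsilon\to0$, we have $H^*(\varepsilon)\sim H(\varepsilon)$ if and only if $n/M\to\infty$. For $d\ge2$, we have $H^*(\varepsilon)=H(\varepsilon)+o(\varepsilon^{-(d-1)/k})$ if and only if $n/M^{1+1/(2k)}\to\infty$.*

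We do not determine the exact constant for adaptive samples, and we make no claim about randomized encoders.

The usual way to remove adaptivity is to run the algorithm on $f=0$. This controls only one fiber of the information and gives no count of codewords. Instead, we show that almost all coding errors are spread over $\Omega$. Whichever samples were taken, such an error can be enlarged by a sum of bumps, as in Bakhvalov's classical lower bounds for cubature.

*Proof of Theorem 5.* Let $U=\operatorname{span}\{\psi_j\}_{j\le M}$, with the norm and volume induced by $L^2$. For $\phi\in U$ we have $\|\phi\|_W\le\varepsilon^{-1}\|\phi\|_2$, so interpolation gives
$$\|\nabla\phi\|_2\le C\varepsilon^{-1/k}\|\phi\|_2.\tag{9}$$

*Part (i).* By monotonicity in $n$, we may assume that $n\ge C_1M$, where $C_1$ is a large constant fixed below. Define $B$ on $U$ by $B\psi_j=b_j\psi_j$, where $b_j=\varepsilon^2/\lambda_j^2<1$. For $f\in U$ and $g\in W$,
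$$\langle Bf,g\rangle=\varepsilon^2\langle f,g\rangle_W,\qquad\|Bf\|_2\le\varepsilon\|f\|_W.\tag{10}$$
We measure the spread of a function by
$$\Gamma(\phi)=\int_\Omega\min\{|\phi|/\varepsilon,1\},$$
which is Lipschitz on $L^2(\Omega)$ with constant $|\Omega|^{1/2}/\varepsilon$.

*Step 1: most errors are spread out.* Fix $y_0\in U$. For $z\in U$ with $\|z\|_2\le\varepsilon$, put
$$f=y_0+z,\qquad\phi_\theta=z\cos\theta+Bf\sin\theta.$$
Call $z$ *exceptional for $y_0$* if $\|f\|_W\le1$ and $\Gamma(\phi_\theta)<a$ for some $\theta$. We claim that there are $a,c_0>0$, independent of $y_0$ and $\varepsilon$, for which the exceptional points have volume at most $e^{-c_0M}\omega_M\varepsilon^M$.

Let $z$ be uniformly distributed in the $\varepsilon$-ball of $U$. For fixed $x$ and $\theta$, the value $\phi_\theta(x)$ is an affine function of $z$, and its gradient has squared norm
$$\sum_{j\le M}(\cos\theta+b_j\sin\theta)^2\psi_j(x)^2.$$
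Apply Lemma 8 to the functions $1,t,t^2$. For every $x\in\Omega$, this sum times $\varepsilon^{d/k}$ converges uniformly in $\theta$, and the limit is bounded below by a positive constant. For small $\varepsilon$, the sum is thus at least $cM$ for all $\theta$, on a set of points $x$ of measure at least $|\Omega|/2$.

The one-dimensional marginals of $z$ have densities at most $C\sqrt M/\varepsilon$. At these points $x$, the variable $\phi_\theta(x)$ therefore has density at most $C/\varepsilon$. It follows that $\mathbb E\,\Gamma(\phi_\theta)\ge3a$ for a suitable constant $a>0$.

A $1$-Lipschitz function of a uniform point in the unit ball of $\mathbb R^M$ deviates from its mean by more than $t$ with probability at most $Ce^{-cMt^2}$ [11, Chapter 2]. Hence $\mathbb P(\Gamma(\phi_\theta)<2a)\le Ce^{-cM}$ for each $\theta$. When $\|f\|_W\le1$, the map $\theta\mapsto\Gamma(\phi_\theta)$ is $2|\Omega|^{1/2}$-Lipschitz by (10). A union bound over a fixed finite set of angles proves the claim.

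*Step 2: samples cannot control a spread function.* We show that, for large $C_1$, there is a $c_1>0$ independent of $C_1$ such that
$$\phi\in U,\quad\|\phi\|_2\le2\varepsilon,\quad\Gamma(\phi)\ge a,\quad\#X\le n\quad\Longrightarrow\quad e(\phi;X)\ge c_1\varepsilon n^{-k/d}.\tag{11}$$
Tile $\mathbb R^d$ by cubes of side $\ell$, where $n\ell^d=a/4$. Call a cube *free* if its interior lies in $\Omega\setminus X$, and let $S$ be the union of the free cubes. For small $\varepsilon$, the points of $\Omega$ within distance $\sqrt d\,\ell$ of $\partial\Omega$ have measure at most $a/4$. Hence $|\Omega\setminus S|\le a/2$, and
$$\|\phi\|_{L^2(S)}\ge\frac{a\varepsilon}{2|\Omega|^{1/2}}.$$
Fix a smooth $\chi\ge0$ of integral one, supported in the open unit cube. Let $\chi_J$ be its translate and dilate to the cube $J$, and put $\phi_J=\ell^{-d}\int\phi\chi_J$. By Poincaré's inequality, (8), and (9),
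$$\Big(\sum_J\|\phi-\phi_J\|_{L^2(J)}^2\Big)^{1/2}\le C\ell\|\nabla\phi\|_2\le C(M/n)^{1/d}\varepsilon.$$
For large $C_1$, we conclude that $s^2:=\ell^d\sum_{J\text{ free}}\phi_J^2\ge c\varepsilon^2$. The function $g=\sum_{J\text{ free}}\phi_J\chi_J$ belongs to $W_X$ and satisfies $\int\phi g=s^2$ and $\|g\|_W\le C\ell^{-k}s$. This proves (11).

*Step 3: counting codewords.* Put $\delta=c_1^2n^{-2k/d}\varepsilon^{-2}$, which is of order $(M/n)^{2k/d}$. Choose $C_1$ so large that $1-2\delta\ge e^{-2c_0}$.

Consider an adaptive $\varepsilon$-code with range $Y$, and take $f\in U$ with $\|f\|_W^2\le1-\delta$. Let $X$ be the set of points queried on input $f$, and let $y$ be the output. Write $y=y_0+y_1$ with $y_0\in U$ and $y_1\perp U$. Then $z=f-y_0$ satisfies $\|z\|_2\le\varepsilon$.

Suppose that $z$ is not exceptional for $y_0$. The norm of the functional $\langle z,\cdot\rangle$ on $\{g\in W_X\mid\langle Bf,g\rangle=0\}$ equals
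$$\min_{t\in\mathbb R}e(z+tBf;X)\ge\min_\theta e(\phi_\theta;X)\ge c_1\varepsilon n^{-k/d}=\varepsilon^2\sqrt\delta.$$
By (10), there is thus a $g\in W_X$ with
$$\langle f,g\rangle_W=0,\qquad\|g\|_W^2=\delta,\qquad\langle z,g\rangle\ge\varepsilon^2\delta.$$
The function $f+g$ lies in the unit ball and produces the same queries and answers as $f$. Its codeword is therefore $y$, and
$$\varepsilon^2\ge\|f+g-y\|_2^2=\|z\|_2^2+2\langle z,g\rangle+\|g-y_1\|_2^2\ge\|z\|_2^2+2\delta\varepsilon^2.$$

We have shown that $z$ is either exceptional or has norm at most $\varepsilon\sqrt{1-2\delta}$. The functions $f$ under consideration fill a volume $\omega_M\varepsilon^M(1-\delta)^{M/2}e^{I(\varepsilon;T)}$. Hence
$$(1-\delta)^{M/2}e^{I(\varepsilon;T)}\le\#Y\,\big((1-2\delta)^{M/2}+e^{-c_0M}\big)\le2\,\#Y\,(1-2\delta)^{M/2}.$$
This gives $\ln\#Y\ge I(\varepsilon;T)+M\delta/2-\ln2$, and (i) follows from (8).

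*Part (ii).* For $0<h\le1$, the grid $X_h=\Omega\cap h\mathbb Z^d$ has at most $C_2h^{-d}$ points. Every $g\in W_{X_h}$ vanishes on all of $h\mathbb Z^d$. A polynomial of degree below $k$ that vanishes on $\{0,\dots,k\}^d$ is zero. The Bramble–Hilbert lemma on cubes of side $kh$ therefore gives
$$\|\partial^\beta g\|_2\le Ch^{k-|\beta|}|g|_k,\qquad g\in W_{X_h},\quad|\beta|\le k.\tag{12}$$
With $h=(C_2/n)^{1/d}$ and $n\ge CM$, the information $L_{X_h}$ has $\kappa^2\le C(M/n)^{2k/d}\le1/2$. For $n\le M^2$, the claim follows from Corollary 3 and (8). For $n>M^2$, monotonicity and $2k>d$ give
$$H\le H_n\le H_{M^2}\le H+C\ln M.$$
This proves (ii), and it also proves (iii) in the range $n>M^2$.

*Part (iii).* Let $n\le M^2$. Fix $\eta\in(0,1)$ and take $h=(C_2/(\eta n))^{1/d}$. Then $\#X_h\le\eta n$ and $h\varepsilon^{-1/k}\to0$. By (12), $\kappa\to0$ uniformly over $X\supseteq X_h$. Corollary 3, Lemma 9, and (8) give, uniformly over all such $X$ with $\#X\le2n$,
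$$H(\varepsilon;T,L_X)=H(\varepsilon)+\frac{k\gamma}{2k+d}\,\varepsilon^{-2-d/k}\big(E(X)^2+o(n^{-2k/d})\big)+O(\ln M).\tag{13}$$
The constant in the last term does not depend on $\eta$.

For the lower bound, adjoin $X_h$ to an arbitrary set of at most $n$ points. This cannot increase the entropy, and the enlarged set $X$ has $E(X)\ge E_{\lfloor(1+\eta)n\rfloor}$. For the upper bound, adjoin $X_h$ to a nearly optimal set of $\lfloor(1-\eta)n\rfloor$ cubature nodes.

Insert Lemma 10 into (13), use $\varepsilon^{-2-d/k}|\Omega|^{1+2k/d}\sim(M/\gamma)^{1+2k/d}$, and let $\eta\to0$. The value of $K_{k,1}$ follows from $\gamma=1/\pi$ and the value of $\mu_{k,1}$ in Lemma 10. ∎

## Appendix

The first lemma is a covering bound that needs no regularity of the singular values. Its proof uses random centers, as in [16], and the identity underlying Ivory's theorem on confocal quadrics.

**Lemma 7.** *If $A$ has rank at most $n$, where $n\geq1$, then $H(\varepsilon;A)\le I(\varepsilon;A)+C\ln(n(2+\|A\|/\varepsilon))$.*

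*Proof.* Scale so that $\varepsilon=1+1/n$, regard $A$ as a diagonal matrix on $\mathbb R^n$, and raise all diagonal entries below $\varepsilon$ to $\varepsilon$. This cannot decrease $H$ and leaves $I$ unchanged. Moreover, $\ln\det A\le I(\varepsilon;A)+1$. With $S=(A^2-1)^{1/2}$, we have
$$|Au-Sv|^2=|u|^2+|Av-Su|^2-|v|^2.\tag{14}$$
Put $\varsigma(v)=(|v|^2+1/n)^{1/2}$. The measure $\varsigma(v)^{-n}dv$ on $\{|v|\le3n\}$ has mass at most $\omega_n(1+n\ln(3n^{3/2}))$.

Fix $|u|\le1$ and write $v=A^{-1}(Su+t\theta)$, with $t\ge0$ and $|\theta|=1$. As a function of $t$, $\varsigma(v)$ is Lipschitz with constant $n/(n+1)$, and its value at $0$ lies in $(0,2]$. It thus has a unique fixed point $t_\theta\in(0,2(n+1)]$. For $(1-1/n)t_\theta\le t\le t_\theta$, we have
$$t\le\varsigma(v)\le(1+1/n)t_\theta,\qquad|v|\le2n+1\le3n.$$
By (14), these $v$ satisfy $|Au-Sv|^2\le1+1/n$. Their mass is at least
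$$\frac{\omega_n}{\det A}\cdot\frac{1-(1-1/n)^n}{(1+1/n)^n}\ge\frac{\omega_n}{5\det A}.$$
If $v$ is drawn from the normalized measure, then $Sv$ lies within $\sqrt{1+1/n}$ of $Au$ with probability at least $\pi_0$, where $\pi_0^{-1}=5(1+n\ln(3n^{3/2}))\det A$.

The set $A(\mathcal B)$ contains a $1/(2n)$-net with at most $(1+4n\|A\|)^n$ points. By a union bound, some $\lfloor\pi_0^{-1}n\ln(1+4n\|A\|)\rfloor+1$ centers come within $\sqrt{1+1/n}$ of every net point. Since $\sqrt{1+1/n}+1/(2n)\le\varepsilon$, they form an $\varepsilon$-covering. ∎

The remaining lemmas use the setting of Section 3.2. The next one is the classical local Weyl law. We include a proof by Carleman's resolvent method to show that it needs no boundary regularity.

**Lemma 8.** *We have $\sum_{j\le M}\psi_j(x)^2\le C\varepsilon^{-d/k}$ for all $x$. For every continuous $F$ on $[0,1]$ and every $x\in\Omega$,*
$$\lim_{\varepsilon\to0}\varepsilon^{d/k}\sum_{j\le M}F(\varepsilon^2/\lambda_j^2)\,\psi_j(x)^2=\gamma\int_0^1F(t)\,d\big(t^{d/(2k)}\big).$$
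*In particular, $M\sim\gamma|\Omega|\varepsilon^{-d/k}$.*

*Proof.* Put $s=d/(2k)\in(0,1)$. For $t>0$,
$$\sum_j\frac{\psi_j(x)^2}{\lambda_j^{-2}+t}=\sup_{f\in W\setminus\{0\}}\frac{f(x)^2}{\|f\|_W^2+t\|f\|_2^2}=(1+t)^{s-1}\sup_{g\neq0}\frac{g(0)^2}{\|g\|_2^2+|g|_k^2},$$
where $g$ ranges over $W_0^{k,2}\big((1+t)^{1/(2k)}(\Omega-x)\big)$. The last supremum is bounded by the corresponding supremum on $\mathbb R^d$, and converges to it as $t\to\infty$ when $x\in\Omega$. On $\mathbb R^d$ it equals
$$(2\pi)^{-d}\int\frac{d\xi}{1+p(\xi)}=\gamma\int_0^\infty\frac{d(\tau^s)}{1+\tau}.$$
Taking $t=\varepsilon^{-2}$ gives the uniform bound.

The Tauberian theorem for the Stieltjes transform [4, Theorem 1.7.4] states that a positive measure $\nu$ on $[0,\infty)$ with $\int\frac{d\nu(\tau)}{\tau+t}\sim\gamma\int\frac{d(\tau^s)}{\tau+t}$ as $t\to\infty$ satisfies $\nu[0,\tau]\sim\gamma\tau^s$. Hence $\sum_{\lambda_j^{-2}\le\tau}\psi_j(x)^2\sim\gamma\tau^s$. This yields the stated limit by weak convergence. The last assertion follows by dominated convergence. ∎

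**Lemma 9.** *If $\varepsilon\to0$ and $h\varepsilon^{-1/k}\to0$, then, uniformly over finite sets $X\supseteq X_h$,*
$$D(\varepsilon;L_X)=\frac{k\gamma}{2k+d}\,\varepsilon^{-2-d/k}\big(E(X)^2+o(h^{2k})\big).$$

*Proof.* Consider the $\mathbb R^M$-valued function
$$\Psi=\Big(\varepsilon^{d/(2k)}(1-\varepsilon^2/\lambda_j^2)^{1/2}\psi_j\Big)_{j\le M}.$$
By Lemma 8, $|\Psi|\le C$ and $|\Psi|^2\to\bar\gamma:=2k\gamma/(2k+d)$ in $L^2(\Omega)$. By (9), $\|\nabla\Psi\|_2\le C\varepsilon^{-1/k}$.

Let $\Theta$ be a smooth mollification of $\Psi$ at scale $\ell=(h\varepsilon^{1/k})^{1/2}$. Since $\ell\varepsilon^{-1/k}\to0$, we have
$$\|\Theta-\Psi\|_2\to0,\qquad|\Theta|^2\to\bar\gamma\ \text{ in }L^2(\Omega),\qquad|\partial^\beta\Theta|\le C\ell^{-|\beta|}\quad(|\beta|\le k).$$
For an $\mathbb R^M$-valued function $F$, put
$$N(F)=\Big(\sum_je(F_j;X)^2\Big)^{1/2}=\sup\Big\{\int F\cdot G\ \Big|\ G\in(W_X)^M,\ \|G\|_W\le1\Big\}.$$
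By (12), this seminorm is at most $Ch^k\|F\|_2$. Therefore
$$2\varepsilon^{2+d/k}D=N(\Psi)^2=N(\Theta)^2+o(h^{2k}).\tag{15}$$

Let $g_0\in W_X$ represent integration on $W_X$, so that $\langle g_0,g\rangle_W=\int g$ for all $g\in W_X$. By (12),
$$\|g_0\|_W\le Ch^k,\qquad\|g_0\|_2\le Ch^{2k},\qquad\int g_0=\|g_0\|_W^2=E(X)^2+o(h^{2k}).$$
For $G\in(W_X)^M$, we have $\Theta\cdot G\in W_X$ and $g_0\Theta\in(W_X)^M$. Expand $\langle g_0,\Theta\cdot G\rangle_W$ and $\langle g_0\Theta,G\rangle_W$ by Leibniz' rule. The terms with no derivative on $\Theta$ agree. By (12), each term containing $\partial^\beta\Theta$ with $\beta\ne0$ is at most $C(h/\ell)^{|\beta|}\|g_0\|_W\|G\|_W$ in absolute value. Since $h/\ell\to0$,
$$\int\Theta\cdot G=\langle g_0,\Theta\cdot G\rangle_W=\langle g_0\Theta,G\rangle_W+o(h^k)\|G\|_W.$$
Taking the supremum over $\|G\|_W\le1$ gives $\|g_0\Theta\|_W=N(\Theta)+o(h^k)=O(h^k)$. Taking $G=g_0\Theta$ then gives
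$$N(\Theta)^2=\int|\Theta|^2g_0+o(h^{2k})=\bar\gamma E(X)^2+o(h^{2k}).$$
Together with (15), this proves the lemma. ∎

**Lemma 10.** *There is a constant $\mu_{k,d}\in(0,\infty)$ such that $E_n^2\sim\mu_{k,d}|\Omega|^{1+2k/d}n^{-2k/d}$ whenever $|\partial\Omega|=0$. Moreover, $\mu_{k,1}=2\zeta(2k)(2\pi)^{-2k}$.*

*Proof.* We use a standard superadditivity argument. For a bounded open set $O$, put $F(O)=\min_{n\ge0}(E_n(O)^2+n)$. Since
$$E(X)^2=\sup_{g\in W_X}\Big(2\int g-|g|_k^2\Big),$$
the set function $F$ is monotone, translation invariant, and superadditive over disjoint open sets.

Let $J$ be the open unit cube and put $\varphi=\sup_{t\ge1}t^{-d}F(tJ)$. This number is positive. It is finite by (12) with $h=1$, whose constant does not depend on the domain. Packing $tO$ with translates of a fixed cube gives $\liminf_{t\to\infty}t^{-d}F(tO)\ge\varphi|O|$.

Apply this to $\Omega$ and to $J'\setminus\overline\Omega$, where $J'$ is an open cube containing $\overline\Omega$. Superadditivity, the bound $F(tJ')\le\varphi t^d|J'|$, and $|\partial\Omega|=0$ show that $t^{-d}F(t\Omega)\to\varphi|\Omega|$. With $b=2k/d$ and $\tau=t^d$, scaling turns this into
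$$\min_n\big(\tau^bE_n^2+n/\tau\big)\longrightarrow\varphi|\Omega|.\tag{16}$$

Define $a>0$ by $\min_{x>0}(ax^{-b}+x)=\varphi|\Omega|$, and let $x_0$ be the unique minimizer. Then $a=\mu_{k,d}|\Omega|^{1+b}$, where $\mu_{k,d}$ depends only on $\varphi$ and $b$. Choosing $\tau=n/x_0$ in (16) gives $\liminf n^bE_n^2\ge a$.

Let $n_\tau$ attain the minimum in (16). Since every $E_n$ is positive, $n_\tau\to\infty$. The lower bound just proved and the uniqueness of $x_0$ force $n_\tau/\tau\to x_0$ and $n_\tau^bE_{n_\tau}^2\to a$. As $E_n$ is non-increasing, it follows that $n^bE_n^2\to a$.

Finally, let $\Omega=(0,1)$. By Zhensykbaev's theorem [17], the rectangle rule is the best $n$-point quadrature rule for $1$-periodic functions with $\|g^{(k)}\|_2\le1$. By Fourier expansion, its squared error is $\varrho_n^2=2\zeta(2k)(2\pi n)^{-2k}$. Periodic extension of functions in $W$ gives $E_n\le\varrho_{n+1}$.

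Conversely, adjoin to any $n$ nodes $k$ further distinct nodes, and let these tend to $0$. By duality, at each stage there is a periodic $g$ that vanishes at all the nodes and satisfies $\|g^{(k)}\|_2\le1$ and $\int g\ge\varrho_{n+k}$. A subsequence converges weakly in $W^{k,2}$ and in the norm of $C^{k-1}$. By Rolle's theorem, the limit has a $k$-fold zero at $0$, so it belongs to $W$. Hence $E_n\ge\varrho_{n+k}$, which identifies $\mu_{k,1}$. ∎
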